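# First-order phase transition of multipartite entanglement in unfrustrated qudit systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute, as $n\to\infty$, the free energy of pure states of $n$ qudits whose energy is the purity averaged over all balanced bipartitions. We assume that the system is not frustrated, as happens when the local dimension $d$ is a prime power with $d\ge n$; for odd $n$ we also require $d\le 2^{n/500}$. At positive temperature the limiting free energy has exactly one singularity, a first-order transition. For even $n$, the states of the cold phase are superpositions of a nearly absolutely maximally entangled state and Gaussian noise, and a gap opens abruptly in their Schmidt spectrum. The same free energy is obtained at fixed, large $d$ for suitable nearly balanced bipartitions. Balanced bipartitions of qubits are frustrated and are not covered.

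---

The entanglement of a large pure state across one fixed cut has a well-developed thermodynamics. Facchi, Marzolino, Parisi, Pascazio and Scardicchio [1] weighted the Haar measure with the purity and solved the resulting matrix model. They found that, on cooling, the Schmidt spectrum leaves the origin in a continuous transition. The phase diagram was later completed and extended to other entropies [2].

Much less is known when all balanced cuts are weighted together. The energy is then the potential of multipartite entanglement [3], and the problem no longer reduces to a gas of eigenvalues. Whether the transition of Ref. [1] has a counterpart in this model was asked in Ref. [4]. To our knowledge, the results on its thermodynamics consist of low-order cumulants [4,5], simulations of small systems [6], and a transition in a deformed model whose amplitudes are vectors with many components [7].

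In this Letter we answer the question for systems without frustration, that is, systems in which all cuts can be almost maximally entangled at once. We obtain the limiting free energy at every positive temperature and show that the transition exists but changes its order. The Gibbs state keeps the typical entanglement down to a critical temperature and then crystallizes. We also obtain the exponential rate of the volume of highly entangled states, which lies beyond the reach of the concentration bounds used for approximately uniform states [8].

Consider $n$ parties of dimension $d$, and subsets $A$ of $k\le n/2$ parties. Put
$$N=d^k,\qquad M=d^{n-k},\qquad D=NM,\qquad S=M/N .$$
Let $\pi_A=\mathrm{Tr}\rho_A^2$ be the purity of $A$ in the pure state $\psi$, and let $\mathbb E_A$ be the average over all $A$ of size $k$. The energy and the partition function are
$$H(\psi)=M\Big(\mathbb E_A\pi_A-\frac1N\Big),\qquad \mathcal Z(\beta)=\int d\mu(\psi)\,e^{-\beta DH(\psi)},\tag{1}$$
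where $\mu$ is the Haar probability measure. We write $\nu_\beta$ for the Gibbs measure. For $k=n/2$ one has $DH=N^3\mathbb E_A\pi_A-N^2$, so $\beta$ is scaled as in Ref. [1]. The Haar mean of $H$ is $1-(S+1)/(D+1)$. Moreover $H\ge0$, with equality exactly on the $k$-uniform states, which for $k=\lfloor n/2\rfloor$ are the absolutely maximally entangled ones.

Limits are taken along any sequence of triples $(n,d,k)$ such that
$$n\to\infty,\qquad S\le 2^{n/500},\qquad \min_\psi H(\psi)\to0.\tag{2}$$
Examples come from linear codes. If a code and its dual both have distance larger than $k$, the uniform superposition of its words is $k$-uniform [9].

- *Balanced cuts.* Reed–Solomon codes give (2) for $k=\lfloor n/2\rfloor$ and prime powers $d\ge n$, provided $d\le2^{n/500}$ when $n$ is odd.
- *Fixed local dimension.* For a square prime power $d$ there are curves over $\mathbb F_d$ of genus $\gamma$ with $n\to\infty$ rational points and $n/\gamma\to\sqrt d-1$. A divisor of degree $\lfloor n/2\rfloor+\gamma-1$ gives a code with both distances larger than $k=\lfloor n/2\rfloor-\gamma$ [10]. Since $S\le d^{2\gamma+1}$, (2) holds for every such $d\ge2^{30}$.

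The constants in (2) and in these examples have not been optimized.

Define
$$f(\beta)=\min_{0\le q<1}\big[\beta(1-q^2)-\log(1-q)\big].\tag{3}$$
For $\beta\ge2$ write $2\beta=a^2/(a-1)$ with $a\ge2$. The only competitor of $q=0$ in (3) is
$$q_\beta=1-\frac1a=\frac12\Big(1+\sqrt{1-2/\beta}\Big),$$
and it wins when $a-1>2\log a$. Equality holds at
$$a_c=3.51286\ldots,\qquad \beta_c=2.45540\ldots,\qquad q_c=0.71533\ldots$$

**Theorem 1.** *Assume (2).*

*(i) For every fixed $\beta\ge0$, $-D^{-1}\log\mathcal Z(\beta)\to f(\beta)$. The mean energy tends to $1$ for $\beta<\beta_c$ and to $1-q_\beta^2$ for $\beta>\beta_c$. The latent heat is $q_c^2\approx0.512$.*

*(ii) For every $\epsilon>0$ there is $c>0$ such that, for all large $n$ and all $\beta\ge0$,*
$$\nu_\beta\{1-q_c^2+\epsilon\le H\le1-\epsilon\}\le e^{-cD}.$$

*(iii) For every fixed $0<E\le1-q_c^2$,*
$$D^{-1}\log\mu\{H\le E\}\to\log\big(1-\sqrt{1-E}\big).$$

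The sequence in (2) is arbitrary, so for balanced cuts (ii) holds uniformly over even $n\ge n_0(\epsilon)$ and prime powers $d\ge n$. An interval of energies is therefore skipped already for a fixed large even number of parties, as $d\to\infty$ through prime powers.

The two phases can be described explicitly. From now on $G$ is a centered complex Gaussian vector in $\mathbb C^D$ with covariance $1/D$ times the identity.

**Theorem 2.** *Assume (2) and $k=n/2$. Fix $\beta\geq0$ with $\beta\ne\beta_c$, and let $q_*$ be the minimizer in (3). Then $\psi\sim\nu_\beta$ can be coupled with a random unit vector $\chi$, and with a copy of $G$ independent of $\chi$, so that in probability*
$$H(\chi)\to0,\qquad \big|\psi-\sqrt{q_*}\,\chi-\sqrt{1-q_*}\,G\big|\to0 .$$
*Across a uniformly random balanced cut, the eigenvalue distribution of $N\rho_A$ converges in probability to the limiting law of $|\sqrt{q_*}+\sqrt{1-q_*}\,\mathsf C|^2$, where $\mathsf C$ is a normalized Ginibre matrix.*

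For $q_*=0$ this is the Marchenko–Pastur law on $[0,4]$. For $x=q_*/(1-q_*)>1$ its support has the edges [11]
$$\lambda_\pm=(1-q_*)\,\frac{8x^2+20x-1\pm(1+8x)^{3/2}}{8x}.$$
At $\beta_c$ the support thus jumps from $[0,4]$ to about $[0.040,\,2.786]$, and the mean purity drops from $2/N$ to about $1.488/N$.

We first fix some notation. We write $\mathrm{tr}=\mathrm{Tr}/D$, $\|X\|_p=(\mathrm{tr}|X|^p)^{1/p}$ and $\|X\|=\|X\|_2$. The letter $P$ runs over the tensor products of clock-and-shift unitaries, and $|P|$ is the number of nontrivial factors. Every operator has an orthonormal expansion $X=\sum_PX_PP$. Its *degree* is the largest $|P|$ with $X_P\ne0$. Constants $C$ do not depend on $n,d,k$. For random variables, $o(1)$ means convergence to zero in $L^1$.

Let $p_P$ and $\bar p_P$ be the probabilities that $P$ is supported in $A$ and in its complement $\bar A$. Put
$$t_P=Sp_P+\bar p_P,\qquad r=\sqrt{1-k/n},\qquad \sigma=\frac nk=\frac1{1-r^2},\qquad L=\lfloor n/20\rfloor .$$
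By (2), $1/2\le r^2\le0.501$. Also $p_P\le\bar p_P\le r^{2|P|}$. With $j=n-2k$ and $|P|\le L$,
$$\frac{Sp_P}{\bar p_P}=\prod_{i=1}^{j}d\Big(1-\frac{|P|}{k+i}\Big)\ge\Big(\frac32\Big)^j\ge1+\frac jk,\qquad\text{so}\quad t_P\ge\sigma\bar p_P.\tag{4}$$
Expanding the purity gives
$$H(\psi)=S\sum_{P\ne1}p_P|\langle\psi|P|\psi\rangle|^2,$$
and we use this formula to extend $H$ to unnormalized vectors.

We start with the lower bound on $\mathcal Z$. Let $\chi$ minimize $H$, and let $\varphi=\sqrt q\,\chi+\sqrt{1-q}\,G$ with $0\le q<1$. For $P\ne1$, the variable $\langle\varphi|P|\varphi\rangle$ has mean $q\langle\chi|P|\chi\rangle$ and variance $(1-q^2)/D$. Since $S\sum_Pp_P=D$,
$$\mathbb EH(\varphi)\le1-q^2+o(1).$$
Both $|\varphi|$ and $|G|$ tend to $1$ in probability. By Markov's inequality, the probability that $H(\varphi/|\varphi|)\le1-q^2+\epsilon$ stays bounded away from zero. The density of the law of $\varphi$ with respect to that of $G$, evaluated at $\varphi$, is $(1-q)^{-D}e^{D(|\varphi|^2-|G|^2)}$. Hence, for every $\epsilon>0$,
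$$\mu\{H\le1-q^2+\epsilon\}\ge(1-q)^De^{-o(D)},\tag{5}$$
and $\mathcal Z(\beta)\ge e^{-Df(\beta)-o(D)}$.

The converse requires showing that no other ensemble does better. We will split an arbitrary ensemble into components whose energy is controlled by their mean and covariance. We will then solve the resulting optimization over operators.

Let $F_A$ swap two copies of the parties in $A$, and let $F$ swap the two copies entirely. Define
$$\mathcal Q=\frac M2\,\mathbb E_A(F_A+F_{\bar A})=\frac12\sum_Pt_P\,P\otimes P^\dagger,$$
$$\mathcal L=\sum_{|P|\le L}t_P\,P\otimes P^\dagger,\qquad \mathcal V=\mathcal Q-\frac12\mathcal L(1+F).$$
These operators are real linear combinations of partial swaps, so they are Hermitian, and $\mathcal VF=F\mathcal V=\mathcal V$. Write
$$V(u_1,u_2,u_3,u_4)=\langle u_1\otimes u_2|\mathcal V|u_3\otimes u_4\rangle,\qquad V(u)=V(u,u,u,u).$$
For a unit vector $\psi$ and an arbitrary vector $u$,
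$$H(\psi)=1+\sum_{0<|P|\le L}t_P|\langle\psi|P|\psi\rangle|^2+V(\psi),\tag{6}$$
$$V(u)=S\sum_{|P|>L}p_P|\langle u|P|u\rangle|^2-\sum_{|P|\le L}\bar p_P|\langle u|P|u\rangle|^2.\tag{7}$$

Let $u_A$ denote $u$ reshaped into an $N\times M$ matrix, and set
$$[u]^4=\langle u\otimes u|\mathcal Q|u\otimes u\rangle=M\,\mathbb E_A\mathrm{Tr}(u_Au_A^\dagger)^2 .$$
Then $[u]$ is a multiple of the Schatten 4-norm of $\bigoplus_Au_A$. It satisfies $[u]\ge|u|$, $[\psi]^4=S+H(\psi)$ and $\mathbb E[G]^4=S+1$.

The first lemma says that $V$ is insensitive to independent noise. This is where the large number of cuts is used.

**Lemma 1.** *One has $|V(u_1,u_2,u_3,u_4)|\le3\prod_i[u_i]$. If the four arguments are, in any order, two fixed vectors $u,v$, the Gaussian $G$, and a vector $x$, then*
$$\mathbb E\sup_{|x|\le1}|V|^2\le CS^2\,2^{-n/25}\,[u]^2[v]^2.\tag{8}$$

*Proof.* A matrix element of $F_A$ or $F_{\bar A}$ is the trace of a product of four reshaped vectors. Hölder's inequality therefore bounds the form of $\mathcal Q$ by $\prod_i[u_i]$. In particular,
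$$\sum_Pt_P|\langle u|P|v\rangle|^2\le2[u]^2[v]^2.\tag{9}$$
By Cauchy–Schwarz the form of $\mathcal L$ is at most $2\prod_i[u_i]$. This proves the first claim.

For (8), take $|u|=|v|=1$. Counting the $P$ of low weight, and using $r^2\le0.501$, we have
$$\Theta:=\sum_{|P|\le L}t_P\le2S\,2^{0.29n}d^{n/10}\le2S\,2^{-n/10}\sqrt D,\qquad \max_{|P|>L}t_P\le2S\,2^{-n/25}.$$
Inserting only $u$ and $v$ in $V$ leaves a $D\times D$ array. The left side of (8) is $1/D$ times the sum of its squared moduli. By symmetry there are two cases.

If $u$ and $v$ stand on opposite sides of $\mathcal V$, the array is the operator
$$\frac12\sum_{|P|>L}t_P\langle u|P|v\rangle P^\dagger-\frac12\sum_{|P|\le L}t_P\,P^\dagger|v\rangle\langle u|P .$$
By (9), the first term has $\|\cdot\|^2\le S\,2^{-n/25}[u]^2[v]^2$. The second has $\|\cdot\|\le\Theta/\sqrt D$.

If they stand on the same side, the array is the vector $\mathcal V(u\otimes v)$, of length at most $|\mathcal Q(u\otimes v)|+\Theta$. Let $B=A\triangle A'$, where $A,A'$ are independent. Since $\mathcal Q=\frac12(1+F)M\,\mathbb E_AF_A$,
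$$D^{-1}|\mathcal Q(u\otimes v)|^2\le S\,\mathbb E\,\langle u\otimes v|F_B|u\otimes v\rangle\le S\sqrt{\mathbb E\pi_B(u)\,\mathbb E\pi_B(v)} .$$
Adding or removing one party changes a purity by at most a factor $d$. Given its size, $B$ is uniform. So, conditionally on any size within $k/2$ of $k$, the mean of $\pi_B(u)$ is at most $d^{k/2}[u]^4/M\le2^{-k/2}[u]^4$. Hoeffding's inequality for $|A\cap A'|$ shows that the other sizes have total probability at most $2e^{-k/9}$. As $k\ge0.499n$, (8) follows. ∎

We now decompose an ensemble $\nu$ by conditioning on a weak observation $y$ of $\psi\sim\nu$. This is Eldan's stochastic localization, in the form given by El Alaoui and Montanari [12]. The use of large Gaussian shifts to control a multilinear form is inspired by Latała's estimates for Gaussian chaos [13].

Let $\nu_y$ be the conditional law, and put
$$e_y=\int H\,d\nu_y,\qquad s_y=D^{-1}\mathrm{KL}(\nu_y\|\mu),$$
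where KL is the relative entropy. Let $\zeta$ be an independent copy of $|G|$. Given $y$, let $m$ and $\Sigma/D$ be the mean and the Hermitian covariance matrix of $\zeta\psi$, and set
$$q=|m|^2,\qquad R=D|m\rangle\langle m| .$$
Then $\mathrm{tr}R=q$, $\mathrm{tr}\Sigma=1-q$, and $R+\Sigma=D\int|\psi\rangle\langle\psi|\,d\nu_y$.

The conditional law of $\zeta\psi$ has second moment one, and relative entropy $Ds_y$ with respect to the law of $G$. Gaussians maximize the entropy at given covariance, so
$$s_y\ge-\mathrm{tr}\log\Sigma\ge-\log(1-q).\tag{10}$$

**Lemma 2.** *Suppose that $\int H\,d\nu$ stays bounded and that $1/n\le\tau\le1$. The observation $y$ can be chosen so that*
$$\mathbb Es_y\le D^{-1}\mathrm{KL}(\nu\|\mu)+\tau,\qquad \mathbb E\|\Sigma\|^2\le C/\tau,\tag{11}$$
*and, with $g_P=\sigma|R_P+\Sigma_P|^2-|R_P|^2$,*
$$e_y\ge1-q^2+\sum_{0<|P|\le L}\bar p_P\,g_P+S\sum_{|P|>L}p_P|R_P|^2-o(1).\tag{12}$$

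*Proof.* Observe $y(t)=t\psi+b(t)$, where $b$ is an independent Brownian motion with $b(1)$ distributed as $G$. Let $m_t$ and $\Sigma_t/D$ be the mean and covariance of $\psi$ given the path up to time $t$. The endpoint $y(t)$ is a sufficient statistic. By the capacity of the Gaussian channel, the mutual information between $\psi$ and the path is at most $D\log(1+t)$. The chain rule then gives the first bound in (11) for any $t\le\tau$.

Let $\xi,\xi'$ be conditionally independent copies of $\psi-m_t$. The filtering equation [12] gives
$$\frac d{dt}\mathbb E|m_t|^2=2D\,\mathbb E(\mathrm{Re}\langle\xi|\xi'\rangle)^2\ge D\,\mathbb E|\langle\xi|\xi'\rangle|^2=\mathbb E\|\Sigma_t\|^2 .$$
The inequality holds because the conditional mean of $\langle\xi|\xi'\rangle^2$ is a sum of squared moduli. Hence $\int_0^\tau\mathbb E\|\Sigma_t\|^2dt\le1$.

The function $\Phi(t)=\mathbb E[m_t]^4$ is nondecreasing and at most $CS$. The Clarkson–McCarthy inequality [14] states that $[u+v]^4+[u-v]^4\le8([u]^4+[v]^4)$. Together with Jensen's inequality, it gives
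$$\mathbb E[m_{t'}-m_t]^4\le8\big(\Phi(t')-\Phi(t)\big),\qquad t'>t .$$
Put $h=2^{-n/100}$ and $t'=t+3h$. Averaging over $t\in[0,\tau]$, we find a time $t$ with
$$\mathbb E\|\Sigma_t\|^2\le2/\tau,\qquad \mathbb E[m_{t'}-m_t]^4\le CSh/\tau .$$
Let $y$ be the path up to this time.

The difference $V(\psi)-V(m_t)$ is a sum of four terms. Each has one argument equal to $\psi-m_t$ and the others equal to $\psi$ or $m_t$. Split
$$\psi-m_t=(m_{t'}-m_t)+(\psi-m_{t'}).$$
By Lemma 1, the first part contributes at most $CS(h/\tau)^{1/4}$ in $L^1$.

In the second part, replace the remaining arguments $\psi$, one at a time, by distinct increments
$$\frac{y(t+ih)-y(t+(i-1)h)}h=\psi+h^{-1/2}G_i,\qquad i=1,2,3 .$$
Each replacement produces an error term with arguments $\psi-m_{t'}$, $h^{-1/2}G_i$, and two vectors independent of $G_i$. These two vectors satisfy $\mathbb E[\cdot]^4\le CS/h^2$, and $|\psi-m_{t'}|\le2$. By (8), the error is at most $CS^{3/2}2^{-n/50}h^{-3/2}$ in $L^1$.

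After the replacements, every argument except $\psi-m_{t'}$ is known at time $t'$, so the conditional mean vanishes. Since $S\le2^{n/500}$, both error bounds tend to zero. Thus
$$\int V(\psi)\,d\nu_y=V(m_t)+o(1).$$

Finally, $m=(\mathbb E\zeta)m_t$ and $1-(\mathbb E\zeta)^2\le\mathbb E(\zeta^2-1)^2=1/D$. Hence $\|\Sigma-\Sigma_t\|\le1$ and $V(m)=V(m_t)+o(1)$. Average (6) over $\nu_y$, apply Jensen's inequality to each term of the sum, and use (4) and (7). The result is (12). ∎

If $\Sigma$ were a multiple of the identity, (10) and (12) would give (3) at once. In general, the covariance can screen the correlations of the mean and make $g_P$ negative. To show that screening never pays, we need the positivity of $R$ to survive truncation to low degree.

Define $T_zP=z^{|P|}P$. For $0\le z\le1$ this is the product depolarizing channel, which is an average of unitary conjugations. We write $Y=Y_+-Y_-$ for the decomposition into positive and negative parts. The analytic continuation in the next proof follows an idea of Pisier and of Mendel and Naor [15].

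**Lemma 3.** *There are numbers $\epsilon_J\to0$, independent of $n$ and $d$, with the following property. If $Y$ is Hermitian and $\mathrm{tr}(Yg^2)\ge0$ for all Hermitian $g$ of degree at most $J$, then*
$$\|Y_-\|^2\le\epsilon_J\sum_P(1+|P|)\,|Y_P|^2 .$$

*Proof.* Normalize the sum to one and let $g=Y_-^{1/2}$, so that $\|g\|_4\le1$. We use two standard facts: $\|g_1-g_2\|_4^4\le\|g_1^2-g_2^2\|^2$ for positive $g_1,g_2$ [16], and $Y\mapsto Y_-$ is a contraction for $\|\cdot\|$. Writing $T_z$ as an average of conjugations by unitaries $U$, we obtain
$$\|g-T_zg\|_4^4\le\mathbb E\|Y-UYU^\dagger\|^2=2\sum_P(1-z^{|P|})|Y_P|^2\le2(1-z).\tag{13}$$

Next we continue $T_z$ to complex $z$. Fix $s_0>0$ and $|\theta|\le\pi/2$, and set $z=\exp(-s_0e^{i\theta\lambda})$ for $0\le\mathrm{Re}\lambda\le1$. Then $T_z$ contracts $\|\cdot\|_\infty$ when $\mathrm{Re}\lambda=0$, and $\|\cdot\|_2$ when $\mathrm{Re}\lambda=1$. By Stein interpolation it contracts $\|\cdot\|_4$ at $\lambda=1/2$. It therefore does so on
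$$\mathcal O=\{e^{-s}:|\arg s|<\pi/4\}\cup\{0\}.$$
This set is open and connected. It contains $[0,1)$ and the disc $|z|<e^{-\pi}$.

Let $\|\Lambda\|_{4/3}\le1$, with $\mathrm{tr}(\Lambda P)=0$ for $|P|\le J$. The polynomial $z\mapsto\mathrm{tr}(\Lambda T_zg)$ is bounded by one on $\mathcal O$ and has a zero of order larger than $J$ at the origin. By Montel's theorem, its value at a fixed $z\in[0,1)$ tends to zero as $J\to\infty$, uniformly in $\Lambda,g,n,d$. By duality, so does the $\|\cdot\|_4$ distance from $T_zg$ to the operators of degree at most $J$.

Combining this with (13), and taking Hermitian parts, we find a Hermitian $g'$ of degree at most $J$ with $\|g-g'\|_4\le\epsilon'_J$, where $\epsilon'_J\to0$ is universal. By Hölder's inequality,
$$0\le\mathrm{tr}(Yg'^2)\le-\|Y_-\|^2+\epsilon'_J(2+\epsilon'_J).\qquad∎$$

The last ingredient is an inequality in one variable. Let $\vartheta(w)=w-1-\log w$ and
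$$\Gamma_a(w)=(w-a)^2-\frac{2a^2}{a-1}\,\vartheta(w/a).$$
If $a$ corresponds to $\beta\ge\beta_c$, then
$$\Gamma_a(w)=w^2-4\beta\vartheta(w)+4\beta\big(\beta-f(\beta)\big),\tag{14}$$
since both sides have the same second derivative and a double zero at $w=a$.

**Lemma 4.** *Let $a\ge a_c$, $w\ge1$ and $c_0=1-1/\sqrt2$. Then $\Gamma_a(w)\ge0$, with equality only at $w=a$. Moreover,*
$$\Gamma_a(w)+\big(w-1-c_0(a-1)\big)_+^2\ge1,\tag{15}$$
*with equality only at $a=a_c$, $w=1$.*

*Proof.* We have
$$\Gamma_a'(w)=\frac2w\,(w-a)\Big(w-\frac a{a-1}\Big).$$
So on $[1,\infty)$ the function first rises, then falls to $\Gamma_a(a)=0$, and then rises again. The first claim therefore follows from (15) at $w=1$.

Write $w=1+(a-1)s$ with $s\ge0$, and use $\vartheta(1-x)=x^2\int_0^1\xi\,d\xi/(1-x\xi)$. The left side of (15), divided by $(a-1)^2$, equals
$$(1-s)^2\left[1-\int_0^1\frac{2\xi\,d\xi}{(1-1/a)\big(1+(a-1)(1-\xi+s\xi)\big)}\right]+(s-c_0)_+^2 .$$
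This is nondecreasing in $a$, so it is enough to treat $a=a_c$.

In that case $\Gamma_{a_c}(w)=w^2-4\beta_c\vartheta(w)$ and $\Gamma_{a_c}(1)=1$. Let $w_0=1+c_0(a_c-1)\approx1.7360$. For $w\ge w_0$, the left side of (15) has derivative
$$\frac{4w^2-(2w_0+4\beta_c)w+4\beta_c}{w},$$
whose zeros are approximately $1.1087$ and $2.2147$. Its minimum on $[w_0,\infty)$ is attained at the second zero and equals $1.013\ldots>1$. On $[1,w_0]$ the function $\Gamma_{a_c}$ rises from $1$ and then falls to $\Gamma_{a_c}(w_0)>1$. ∎

We can now solve the model. Recall that $-D^{-1}\log\mathcal Z(\beta)$ is the minimum of
$$\mathcal F_\beta(\nu)=\beta\int H\,d\nu+D^{-1}\mathrm{KL}(\nu\|\mu),$$
and that the minimum is attained at $\nu_\beta$. Fix $\beta\ge\beta_c$ and any sequence of measures $\nu$ with $\mathcal F_\beta(\nu)$ bounded. Set
$$J=\lfloor n^{1/3}\rfloor,\qquad \tau=\max(\epsilon_J,1/n)^{1/4},\qquad \delta=\tau^2,\qquad z=(1-\delta)r,$$
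and apply Lemma 2. Define
$$X=T_z\Sigma,\qquad Y=\sum_{|P|\le2J}z^{|P|}R_P\,P .$$
Let $\lambda_P=z^{2|P|}$ for $|P|\le2J$, and $\lambda_P=0$ otherwise. For $|P|\le 2J$ we have $\bar p_P\ge(r^2-2J/n)^{|P|}$. Hence, for large $n$ and all $P$,
$$\lambda_P\le(1-\delta)^{|P|}\bar p_P,\qquad 0\le\bar p_P-\lambda_P\le C\delta.\tag{16}$$

Since $\sigma\ge2$, completing a square gives
$$g_P\ge\tfrac12|R_P|^2-6|\Sigma_P|^2.\tag{17}$$
With (11) and (12), this shows that $\mathbb E\sum_{|P|\le L}\bar p_P|R_P|^2\le C/\tau$. By (16),
$$\mathbb E\sum_P(1+|P|)|Y_P|^2\le \frac C{\tau\delta}.$$
If $g$ is Hermitian of degree at most $J$, then $\mathrm{tr}(Yg^2)=\mathrm{tr}\big(R\,T_z(g^2)\big)\ge0$. Lemma 3 now yields
$$\mathbb E\|Y_-\|^2\le C\epsilon_J/\tau^3\le C\tau\to0.\tag{18}$$

In (12), write $\bar p_P=\lambda_P+(\bar p_P-\lambda_P)$ and apply (17) to the second part. This costs at most $C\delta\|\Sigma\|^2=o(1)$. The components of $X$ of weight above $2J$ have total squared norm at most $r^{4J}\|\Sigma\|^2=o(1)$. We obtain
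$$e_y\ge1+\sigma\|X+Y-1\|^2-\|Y\|^2+\Delta-o(1),\tag{19}$$
where
$$\Delta=\frac12\sum_{0<|P|\le L}(\bar p_P-\lambda_P)|R_P|^2+S\sum_{|P|>L}p_P|R_P|^2\ge0 .$$

To bound the entropy, introduce the trial operators
$$K=2\beta Y_+,\qquad \Omega=\max(K,1),\qquad W=T_z\Omega\ge1,$$
and put $\omega=\mathrm{tr}\,\Omega=\mathrm{tr}\,W$. Apply $\log x\le x-1$ to $W^{1/2}\Sigma W^{1/2}$. By (10),
$$s_y\ge\mathrm{tr}\log W+1-\mathrm{tr}(\Omega X).$$
Since $X+Y-1$ is traceless,
$$\mathrm{tr}(\Omega X)=\mathrm{tr}\big((\Omega-\omega)(X+Y-1)\big)+\omega-\mathrm{tr}(\Omega Y).$$
Add $\beta$ times (19), and complete the squares in $X+Y-1$ and in $Y$:
$$\beta e_y+s_y\ge\beta+\beta\Delta-\mathrm{tr}\,\vartheta(W)+\frac{\|\Omega\|^2-\sigma^{-1}\|\Omega-\omega\|^2-\|\Omega-2\beta Y\|^2}{4\beta}-o(1).$$
By (18), $\|\Omega-2\beta Y\|^2=\|(1-K)_+\|^2+o(1)$. Using (14) and $\sigma^{-1}=1-r^2$, we arrive at
$$4\beta\big(\beta e_y+s_y-f\big)\ge4\beta^2\Delta+\mathrm{tr}\,\Gamma_a(W)+r^2\|\Omega-\omega\|^2-\|W-\omega\|^2-\|(1-K)_+\|^2-o(1).\tag{20}$$

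Two observations reduce the right side to Lemma 4. First, the eigenvalues of $T_z$ on traceless operators lie in $[0,r]$. Therefore
$$r^2\|\Omega-\omega\|^2-\|W-\omega\|^2\ge\|r\Omega+(1-r)\omega-W\|^2 .$$
Second, with $a'=\max(a,\omega)$,
$$\mathrm{tr}\,\Gamma_a(W)\ge\Gamma_a(a')+\mathrm{tr}\,\Gamma_{a'}(W).$$
This is trivial if $\omega\le a$. If $\omega>a$, subtract from $\Gamma_a$ its tangent at $\omega$, whose trace at $W$ is $\Gamma_a(\omega)$. The remainder is $(w-\omega)^2-4\beta\vartheta(w/\omega)$. It is at least $\Gamma_\omega(w)$, because $4\beta\le2\omega^2/(\omega-1)$.

Let $\Pi_\kappa$ and $\Pi'_w$ be the spectral projections of $K$ and $W$. The weights $\mathrm{tr}(\Pi_\kappa\Pi'_w)$ form a probability distribution on pairs $\kappa\ge0$, $w\ge1$, even if $K$ and $W$ do not commute. Denote its mean by $\langle\cdot\rangle$. Then (20) implies
$$4\beta\big(\beta e_y+s_y-f\big)\ge4\beta^2\Delta+\Gamma_a(a')+\langle\Xi\rangle-o(1),\tag{21}$$
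where
$$\Xi(\kappa,w)=\Gamma_{a'}(w)+\big(r\max(\kappa,1)+(1-r)\omega-w\big)^2-(1-\kappa)_+^2 .$$
For $\kappa\ge1$, $\Xi\ge0$ by the first part of Lemma 4. For $\kappa<1$, $\Xi\ge0$ by (15), since $r+(1-r)\omega\le1+c_0(a'-1)$.

Averaging (21) over $y$ and using (11), we conclude that
$$\liminf\mathcal F_\beta(\nu)\ge f(\beta),\qquad \beta\ge\beta_c.\tag{22}$$
Together with (5), this gives the free energy for $\beta\ge\beta_c$.

For $0<\beta<\beta_c$, Jensen's inequality gives $\mathcal Z(\beta)\ge e^{-\beta D}$, so
$$\beta\ge\mathcal F_\beta(\nu_\beta)=\frac\beta{\beta_c}\,\mathcal F_{\beta_c}(\nu_\beta)+\Big(1-\frac\beta{\beta_c}\Big)\frac{\mathrm{KL}(\nu_\beta\|\mu)}D .$$
Since $f(\beta_c)=\beta_c$, (22) shows that $\mathcal F_\beta(\nu_\beta)\to\beta$ and that
$$\mathrm{KL}(\nu_\beta\|\mu)=o(D),\qquad \beta<\beta_c.\tag{23}$$
The free energy is concave in $\beta$, so the mean energy converges to $f'(\beta)$ for $0<\beta\ne\beta_c$. At $\beta=0$ it is the Haar mean. This proves Theorem 1(i).

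The lower bound in Theorem 1(iii) follows from (5). For the upper bound, choose $\beta\ge\beta_c$ with $E=1-q_\beta^2$ and use $\mu\{H\le E\}\le e^{\beta DE}\mathcal Z(\beta)$.

The remaining statements come from the case of equality in (21). Suppose that $\beta\ge\beta_c$ and $\mathcal F_\beta(\nu)\to f(\beta)$. Then $\beta e_y+s_y\to f(\beta)$ in $L^1$, and $\Delta$, $\Gamma_a(a')$ and $\langle\Xi\rangle$ tend to zero in $L^1$.

Consider any sequence of outcomes along which $\Gamma_a(a')$ and $\langle\Xi\rangle$ vanish. Then $a'\to a$, and along a subsequence $\omega$ and $r$ converge. The function $\Xi$ grows quadratically at infinity, uniformly along the sequence. Along a further subsequence, the distributions of $(\kappa,w)$ therefore converge, with their second moments, to one that is supported on the zeros of the limiting $\Xi$ and has $\langle w\rangle=\omega$.

By Lemma 4 these zeros are of two kinds:

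- $w=a$, $\kappa\ge1$ and $r\kappa+(1-r)\omega=a$;
- $\kappa=0$ and $w=\omega=1$, which requires $\beta=\beta_c$.

If $\omega>1$, only the first kind occurs, which forces $\omega=\kappa=a$. If $\omega=1$, then $w=1$ almost surely and only the second kind occurs. So, in the norm $\|\cdot\|$, $Y_+=K/2\beta$ approaches $a/2\beta=q_\beta$, or else $\beta=\beta_c$ and it approaches zero.

Now use (18) and $\mathrm{tr}\,Y=q$. In probability, $\|Y-q\|\to0$ and $q$ approaches the set of minimizers of (3). By (19) and (10), $e_y$ is asymptotically at least $1-q^2$, and $s_y\ge-\log(1-q)$. Since $\beta e_y+s_y\to f(\beta)$, both bounds are saturated:
$$e_y-(1-q^2)\to0,\qquad s_y+\log(1-q)\to0\qquad\text{in probability}.\tag{24}$$

To prove Theorem 1(ii), let $E_1=1-q_c^2+\epsilon$ and $I=[E_1,1-\epsilon]$. We may assume $\mu\{H\in I\}>0$. Take for $\nu$ the measure $\nu_{\beta_c}$ conditioned on $H\in I$. Then $e_y\in I$, which is incompatible with (24) when $q$ approaches $\{0,q_c\}$. Hence no subsequence of $\mathcal F_{\beta_c}(\nu)$ tends to $\beta_c$. By (22) there is $c>0$ such that, for large $n$,
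$$\int_{H\in I}e^{-\beta_cDH}d\mu=e^{-D\mathcal F_{\beta_c}(\nu)}\le e^{-D(\beta_c+2c)} .$$
For $\beta\le\beta_c$, the corresponding integral is at most $e^{-D(\beta+2c)}$, while $\mathcal Z(\beta)\ge e^{-\beta D}$. For $\beta\ge\beta_c$, it is at most $e^{-D(\beta_c+2c+(\beta-\beta_c)E_1)}$, while (5) gives
$$\mathcal Z(\beta)\ge e^{-D(\beta-\beta_c)E_1}\int_{H\le E_1}e^{-\beta_cDH}d\mu\ge e^{-D(\beta_c+(\beta-\beta_c)E_1)-o(D)}$$
uniformly in $\beta$. This completes the proof of Theorem 1.

We turn to Theorem 2, where $S=1$ and $p_P=\bar p_P$. For $\beta>\beta_c$, take $\nu=\nu_\beta$ and $\chi=m/|m|$, with an arbitrary choice if $m=0$. In probability, $q\to q_\beta$ and
$$q^2H(\chi)=\sum_{P\ne1}p_P|R_P|^2\le\|Y-q\|^2+2\Delta\to0 .$$
Given $y$, the law of $\zeta\psi$ has relative entropy $D\big(s_y+\log(1-q)\big)$ with respect to the law of $m+\sqrt{1-q}\,G$. Talagrand's Gaussian transportation inequality [17] provides a coupling with
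$$\mathbb E\big(|\zeta\psi-m-\sqrt{1-q}\,G|^2\,\big|\,y\big)\le s_y+\log(1-q).$$
The right side vanishes by (24), and $\zeta\to1$. The conditional law of $G$ does not depend on $y$, so $G$ is independent of $\chi$. For $\beta<\beta_c$, the same inequality applies without conditioning, with $m=0$, by (23). In that case $\chi$ can be any minimizer of $H$.

Finally,
$$H(\chi)=\mathbb E_A\,N^{-1}\mathrm{Tr}\big(N\chi_A\chi_A^\dagger-1\big)^2 .$$
Across a random cut, $\sqrt N\chi_A$ is therefore asymptotically unitary in the normalized Hilbert–Schmidt norm. The matrix $\sqrt N G_A$ is an independent Ginibre matrix, and its law is invariant under multiplication by a unitary. The Hoffman–Wielandt inequality for singular values then gives the spectrum stated in Theorem 2.

**Conclusions.** Under the assumptions (2), we have computed the limiting free energy of the potential of multipartite entanglement at all positive temperatures. The continuous transition of a single cut is replaced by a first-order one. The reason is that many cuts can be improved together, at an entropy cost of order $D$, only through a macroscopic mean vector. The best choice for that vector is a nearly $k$-uniform state. A weight $q$ on it lowers the energy by $q^2$ and costs an entropy $-\log(1-q)$ per complex dimension. The gain is quadratic at small $q$ and the cost is linear, so $q$ must jump.

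The absence of frustration cannot be dropped. For balanced cuts of $n$ qubits, Zhang, Han and Zhang [18] have shown that $\min H\to1$. The free energy then tends to $\beta$, and there is no transition at any fixed $\beta>0$. Whether qubits undergo a transition at inverse temperatures that grow with $n$, and whether it is crystalline or glassy, remains open.
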